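\documentclass[11pt]{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{The cost of matching the target's Lipschitz constant in shallow and deep regression networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covering bounds on the generalization error involve the Lipschitz constant $K_f$ of the target, the Lipschitz constant $K_\M$ of the network, and the number of parameters. Hwang derives a sample complexity from such a bound by assuming $K_\M=K_f$. We determine what this assumption costs for targets from the unit $d$-ball to $\R^l$. For $d,l\ge2$, a ReLU network with one hidden layer, error $\epsilon K_f$ and $K_\M\le(1+\eta)K_f$, where $0\le\eta\le1$, needs $\Omega\big(\epsilon^{-d}/(\epsilon+\eta)\big)$ units on an explicit target. A construction matches this for every target, up to a factor $\sqrt{\log(1/\epsilon)}$. Matching the constant therefore costs a shallow network exactly one dimension: the exponent rises from $d$ to $d+1$. It costs a deep network only a constant factor: $O(\epsilon^{-d/2})$ parameters suffice, the order that is optimal without the constraint. On $N$ evenly spread training points, a shallow network can need $N^{1+1/d}$ parameters for a guarantee that a deep network meets with $\sqrt N$.
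\end{abstract}

\section{Introduction}

A network that fits densely placed training points predicts well between them, provided that neither it nor the target varies quickly. Hwang \cite{hwang} develops this principle for a Lipschitz target $f:B\to\R^l$ on the unit $d$-ball $B$. For training points that form a $\gamma_s$-covering of $B$, and under a histogram assumption, his Lemma 1 states that a network $\M$ satisfies
\begin{equation}\label{hw}
\text{generalization error}\ \le\ \text{empirical error}+(K_f+K_\M)\gamma_s .
\end{equation}
His Proposition 3 replaces $\gamma_s$ by a power $\#W^{-\beta}$ of the number of parameters, and his Corollary 6 sets $K_\M=K_f$. He also argues informally that depth favors small Lipschitz constants \cite[Section 6.1]{hwang}.

The empirical error, $K_\M$ and $\#W$ cannot be chosen independently. We ask how small the right side of Eq.~(\ref{hw}) can be made when $K_\M\le K_f$. The obstacle for one hidden layer is that each unit bends the network along a whole hyperplane. Units that reproduce fine detail in one region also disturb regions where the target already uses all of its Lipschitz constant.

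\subsection{Contributions}

$\bullet$ For $d,l\ge2$, we prove that one hidden layer needs $\Omega\big(\epsilon^{-d}/(\epsilon+\eta)\big)$ units to reach error $\epsilon K_f$ with $K_\M\le(1+\eta)K_f$ (Theorem \ref{lower}). The bound holds in the mean loss used in \cite{hwang}, allows arbitrary weights, and loses no logarithm.

\medskip\noindent
$\bullet$ We show that this whole trade-off is sharp up to $\sqrt{\log(1/\epsilon)}$ (Theorem \ref{upper}).

\medskip\noindent
$\bullet$ We construct networks of constant width with $K_\M\le K_f$, uniform error $\epsilon K_f$, and the optimal number $O(\epsilon^{-d/2})$ of parameters (Theorem \ref{deep}).

\medskip\noindent
$\bullet$ We conclude that, when $K_\M\le K_f$, the best decay exponent for the right side of Eq.~(\ref{hw}) is $\beta=1/(d+1)$ with one hidden layer ($d,l\ge2$), and $\beta=2/d$ with unrestricted depth.

\medskip
Section \ref{sec:rel} reviews earlier work. Section \ref{sec:main} proves the two bounds for one hidden layer, and Section \ref{sec:deep} gives the deep construction. Section \ref{sec:imp} applies them to training data, and Section \ref{sec:disc} describes what remains open.

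\section{Related works}\label{sec:rel}

Without a constraint on $K_\M$, one hidden layer of $O(\epsilon^{-d})$ units approximates every Lipschitz function \cite{petrushev,yangzhou,msx}. The known lower bounds, surveyed in \cite{msx}, rest on the VC dimension and have the same exponent. Siegel \cite{zonoid} approximates derivatives as well as values. Together with smoothing and the embedding theorem of \cite{msx}, his result gives $O\big(\epsilon^{-d}(\epsilon+\eta)^{-2d/(d+1)}\big)$ units for our problem. We show that the correct power of $\epsilon+\eta$ is $-1$. The laws of robustness \cite{bs,shmalo} also trade size against $K_\M$, but they concern fitting noisy labels in high dimension. Our labels are noiseless and the dimension is fixed.

For unconstrained deep networks the optimal size is of order $\epsilon^{-d/2}$ \cite{yarotsky,siegel}. For scalar targets and the $\ell_1$ metric, the Lipschitz constant can be preserved with $O(\epsilon^{-d})$ nonzero weights \cite{hk,pz}. Euclidean vector-valued targets are treated in \cite{goujon,murari} under the stronger requirement of a layerwise certificate, with width and depth $O(\epsilon^{-d-2})$ in \cite{murari}. Norm-product constraints for smoother targets are studied in \cite{shi}. The closest result to Theorem \ref{deep} comes from applying the Sobolev-norm rates of \cite{yyx} to a smoothed target, which gives $\epsilon^{-d/2-o(1)}$ parameters. Our theorem removes the $o(1)$.

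Several of our tools are borrowed. Oscillating targets appear in the depth separation of \cite{es}, and we use the Radon description of shallow networks from \cite{ongie}. The divergence structure of the Jacobian is classical; see \cite{aa} for monotone maps. So is the fact, going back to Prony and Kronecker, that an atomic measure has a moment matrix of low rank. The deep construction uses bit extraction \cite{bmm}, Yarotsky's interpolation on separated subgrids \cite{yarotsky}, and the simulation of circuits by networks, as in \cite{vardi}.

\section{Main results}\label{sec:main}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\rho(s)=\max(s,0)$. Lipschitz constants are Euclidean and are taken on $B$. The count $\#W$ includes all matrix entries and biases. A network with one hidden layer of $m$ units has the form
\[
\M(x)=c_0+\sum_{i=1}^m c_i\,\rho(w_i\cdot x-s_i),\qquad c_i\in\R^l,
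\]
so that $\#W=(d+l+1)m+l$. Our lower bounds use the generalization error of \cite{hwang} with the uniform density,
\[
\err(f,\M)=\frac1{\operatorname{vol}B}\int_B|f-\M|\,dx .
\]
Our upper bounds are uniform on $B$, and so hold for every density. Constants, including those hidden by $\lesssim$, depend only on $d$ and $l$. Throughout, $0\le\eta\le1$ and $\delta=\epsilon+\eta$.

\subsection{Lower bound for one hidden layer}

Let $d,l\ge2$. We may take $l=2$, by padding the target with zeros and discarding the other outputs of the network. Write
\[
x=(y,t)\in\R^{d-1}\times\R,\qquad y=(s,\bar y)\in\R\times\R^{d-2},\qquad \Pi x=(s,t).
\]
When $d=2$ the variable $\bar y$ is absent. For $u=(u_1,u_2)$, put $\curl u=\partial_su_2-\partial_tu_1$.

We study the step function $h=\curl\M$. The target forces $h$ to oscillate in one region, and the Lipschitz constraint forces it to be of size $\delta$ in $L^2$ in another. A rank argument then shows that doing both takes many hyperplanes.

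\subsubsection{The target function}

Let $r=10^{-3}$. Fix nonzero real smooth functions $\psi_1(y)$ and $\psi_2(t)$, compactly supported in $\{1/4<|y|<1/3\}$ and $(-r,r)$ respectively. For large $n$, define
\begin{equation}\label{target}
\Phi(y,t)=\psi_1(y)\psi_2(t)\,e^{in(t-r|y|^2/2)},\qquad
f(x)=\frac{\Pi x}{\max(1,8|x|)}+\frac an\,\big(\re\Phi(x),\,0\big).
\end{equation}
The constant $a>0$ is chosen so that $a|\nabla\Phi|\le n/2$. The first term of $f$ is $1$-Lipschitz, and its derivative has norm at most $1/2$ on the support of $\Phi$. Moreover $f=\Pi$ on $\{|x|\le1/8\}$. Hence $K_f=1$.

Suppose that $\M$ has $m$ units and satisfies
\begin{equation}\label{hyp}
\err(f,\M)\le\epsilon,\qquad K_\M\le1+\eta .
\end{equation}
The first term of $f$ has zero curl, because a radial vector field is a gradient. Therefore
\[
\Big|\int\curl f\;\partial_t\Phi\Big|\ge\frac an\int(\re\partial_t\Phi)^2\gtrsim n .
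\]
Integration by parts gives $|\int\curl(\M-f)\,\partial_t\Phi|\lesssim n^2\epsilon$. We fix $n=c_*/\epsilon$ with a sufficiently small constant $c_*$. Then, for all small $\epsilon$,
\begin{equation}\label{corr}
\Big|\int h\,\partial_t\Phi\Big|\gtrsim n .
\end{equation}

The function $h$ is a linear combination of indicators of half-spaces. We merge terms that have the same boundary. Terms whose boundary is parallel to the $t$-axis, or misses the interior of $B$, are collected in a function $h_0(y)$. Almost everywhere on $B$ we obtain
\begin{equation}\label{form}
h(y,t)=h_0(y)+\sum_i a_i\,\mathbf 1\{t>\theta_i\cdot y+b_i\},\qquad |a_i|\le8,
\end{equation}
with at most $m$ terms. The bound on $a_i$ holds because $|h|\le2K_\M\le4$ and $a_i$ is the jump of $h$ at a generic point of its hyperplane. A similar normal form is used in \cite{shmalo}.

\subsubsection{The curl of a network near an isometry}

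Let $u=(1+\eta)\Pi-\M$. Then $\curl u=-h$, and Eq.~(\ref{hyp}) gives $\int_{|x|\le1/8}|u|\lesssim\delta$. Expanding $|\M(x)-\M(x')|^2\le(1+\eta)^2|x-x'|^2$ gives
\begin{equation}\label{mono}
\big\langle u(x)-u(x'),\,\Pi x-\Pi x'\big\rangle\ge-|\bar y-\bar y'|^2 .
\end{equation}
We regard $u$ as a function of $v=\Pi x\in\R^2$ and $\bar y$. By Fubini's theorem there is a $\bar z$ with $|\bar z|\le1/200$ and
\[
\int_{|v|\le1/10}|u(v,\bar z)|\,dv\lesssim\delta .
\]
Put $\varrho=|\bar y-\bar z|$, with $\varrho=0$ when $d=2$. Let $|v|\le1/20$ and $|\bar y|\le1/50$, and let $e$ be a unit vector in the direction of $u(v,\bar y)$. We average Eq.~(\ref{mono}) over the points $x'=(v',\bar z)$ with $|v'-v-e/40|\le1/80$. The mean of $v'-v$ is $e/40$, so
\begin{equation}\label{sup}
|u(v,\bar y)|\lesssim\delta+\varrho^2 .
\end{equation}

Now fix $\bar y$. By Eq.~(\ref{mono}), the symmetric part of the $2\times2$ matrix $D_vu$ is positive semidefinite. Hence
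\begin{equation}\label{det}
\det D_vu=\det(\operatorname{sym}D_vu)+\tfrac14h^2\ge\tfrac14h^2 .
\end{equation}
For every $\kappa\in C_c^\infty(\{|v|<1/20\})$ we have the identity
\begin{equation}\label{null}
\int\kappa\det D_vu=\int(\kappa_tu_1-\kappa_su_2)\curl u
-\frac12\int\big(\kappa_{tt}u_1^2-2\kappa_{st}u_1u_2+\kappa_{ss}u_2^2\big).
\end{equation}
Indeed, for smooth $u$ the left side equals
\[
\int u_1(\kappa_t\,\partial_su_2-\kappa_s\,\partial_tu_2)
=\int\big(\kappa_tu_1\,\partial_su_2+\kappa_su_2\,\partial_tu_1+\kappa_{st}u_1u_2\big).
\]
We substitute $\partial_su_2=\partial_tu_1+\curl u$ in the first term and $\partial_tu_1=\partial_su_2-\curl u$ in the second, and integrate by parts once more. The Lipschitz case follows by mollification.

Take $\kappa=\phi^2$, where $\phi$ is a fixed smooth cutoff equal to $1$ on $\{|v|\le1/40\}$. Eqs.~(\ref{sup})--(\ref{null}) give $\|\phi h\|_2^2\lesssim(\delta+\varrho^2)\|\phi h\|_2+(\delta+\varrho^2)^2$. Thus, for almost every $|\bar y|\le1/50$,
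\begin{equation}\label{slice}
\int_{|v|\le1/40}h(v,\bar y)^2\,dv\lesssim(\delta+\varrho^2)^2 .
\end{equation}

We need this estimate in a weighted form. For an integer $q\ge1$ and $z\in\R^{d-1}$, define
\[
Z=\{|y|\le1/2,\ |t|\le1/100\},\qquad \Lambda_z(y)=\min\big(q,\,|y-z|^{-1}\big).
\]
Let $z=(z_1,\bar z)$ with $z_1$ uniform on $[-1/200,1/200]$. On the part of $Z$ where $|y|>1/50$, both $h$ and $\Lambda_z$ are bounded by constants. The rest of $Z$ lies in the range of Eq.~(\ref{slice}). The mean of $\Lambda_z^{d+1}$ over $z_1$ is $O(\min(q,1/\varrho)^d)$. Since $\bar y$ has $d-2$ coordinates,
\[
\mathbb E_{z_1}\int_Zh^2\Lambda_z^{d+1}
\lesssim1+\int_{|\bar y|\le1/50}\min(q,1/\varrho)^d\,(\delta^2+\varrho^4)\,d\bar y
\lesssim1+q^2\delta^2 .
\]
We have proved the following.

\begin{lem}\label{rigid}
If $\M$ satisfies Eq.~(\ref{hyp}), then for every integer $q\ge1$ there is a $z$ with $|z|\le1/100$ and $\int_Zh^2\Lambda_z^{d+1}\lesssim1+q^2\delta^2$. \qed
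\end{lem}

\subsubsection{A rank bound for sums of half-space indicators}

Let $h$ be any bounded function of the form (\ref{form}) with at most $m\le n^{d+2}$ terms. Let $1\le q\le n^2$ be an integer and let $|z|\le1/100$. We call a quantity \emph{negligible} if it is $O_A(n^{-A})$ for every $A$, uniformly in these data. Since $\sum|a_i|\le8n^{d+2}$, a negligible error per hyperplane remains negligible after summation. For a Schwartz function $g$, we define $\check g$ by $g(p)=\int\check g(\omega)e^{i\omega\cdot p}\,d\omega$.

\paragraph{Passing to the space of hyperplanes.}
Represent a hyperplane by $p=(\theta,b)\in\R^d$, and put $F(p)=\int\Phi(y,\theta\cdot y+b)\,dy$. Then
\[
\int h\,\partial_t\Phi=-\sum_ia_iF(p_i),\qquad
F(p)=\iint\psi_1(y)e^{-inr|y|^2/2}\,\check\psi_2(\sigma)\,e^{i(n+\sigma)(y,1)\cdot p}\,dy\,d\sigma .
\]
Let $F_0$ be the same integral restricted to $|\sigma|\le rn$. The difference $F-F_0$ is uniformly negligible. We have $F_0(p)=\int e^{i\omega\cdot p}\,d\mu(\omega)$ for a finite complex measure $\mu$ supported in
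\[
E=\{(\xi,\tau)\in\R^{d-1}\times\R:\ |\xi|\le0.34\,n,\ |\tau-n|\le rn\}.
\]
By the Fresnel integral formula, the integral in $y$ has modulus at most $(2\pi/(nr))^{(d-1)/2}\|\check\psi_1\|_1$. Therefore
\begin{equation}\label{fres}
\|F_0\|_\infty^2\lesssim n^{-(d-1)} .
\end{equation}

Furthermore, $F(p)$ is negligible when $|p|>4r$. If $|\theta|<2r$, then $|b|>3r$ and $\psi_2(\theta\cdot y+b)$ vanishes on the support of $\psi_1$. If $|\theta|\ge2r$, we integrate by parts in the direction of $\theta$. In that direction the phase $n(\theta\cdot y-r|y|^2/2)$ has derivative at least $n|\theta|/2$, while the $j$th derivative of $\psi_1(y)\psi_2(\theta\cdot y+b)$ is $O_j(|\theta|^j)$. Each integration thus gains a factor $1/n$.

Fix a smooth $\chi$ that equals $1$ on $\{|p|\le4r\}$ and is supported in $\{|p|\le5r\}$. Put $a_i'=a_i\chi(p_i)$. Up to a negligible error,
\begin{equation}\label{dual}
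\int h\,\partial_t\Phi=-\sum_ia_i'F_0(p_i).
\end{equation}

\paragraph{An operator of rank at most $m$.}
Let $B_{rn}$ be the ball of radius $rn$ about the origin in $\R^d$, and define
\[
X(\zeta)=\sum_ia_i'e^{i\zeta\cdot p_i},\qquad
\Omega=\bigcup_{j=0}^{q-1}\big(2jn(z,1)+B_{rn}\big),\qquad\Omega'=\Omega+E .
\]
The balls are disjoint, so $\operatorname{vol}\Omega\gtrsim qn^d$. Let $T:L^2(\Omega')\to L^2(\Omega)$ have kernel $T(\zeta,\zeta')=X(\zeta'-\zeta)$. Each hyperplane contributes an operator of rank at most one, so $T$ has rank at most $m$.

Let $Q:L^2(\Omega)\to L^2(\Omega')$ be convolution with $\mu$. Plancherel's theorem gives $\|Q\|\le\|F_0\|_\infty$. For $g\in L^2(\Omega)$,
\[
TQg(\zeta)=\sum_ia_i'F_0(p_i)\,e^{-i\zeta\cdot p_i}\int_\Omega e^{i\zeta'\cdot p_i}g(\zeta')\,d\zeta',
\]
and hence $\operatorname{tr}(TQ)=\operatorname{vol}\Omega\,\sum_ia_i'F_0(p_i)$. The Cauchy--Schwarz inequality for the singular values of $T$ gives $|\operatorname{tr}(TQ)|\le\sqrt m\,\|T\|_{\rm HS}\|Q\|$. Also, $\|T\|_{\rm HS}^2\le\operatorname{vol}\Omega\int_{\Omega'-\Omega}|X|^2$. With Eq.~(\ref{fres}), we obtain
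\begin{equation}\label{rank}
\Big|\sum_ia_i'F_0(p_i)\Big|^2\lesssim\frac m{qn^d}\;n^{-(d-1)}\int_{\Omega'-\Omega}|X|^2 .
\end{equation}

\paragraph{Returning to the input domain.}
It remains to bound the last integral using only the values of $h$ on $Z$. Let $\Gamma=\Omega'-\Omega+B_{rn}$. Every $(\xi,\tau)\in\Gamma$ satisfies $|\tau-(2j+1)n|\le4rn$ for some integer $|j|<q$, as well as $|\xi-\tau z|\le0.36\,n$. With $y=\xi/\tau$, it follows that
\begin{equation}\label{cone}
|y|\le1/2,\qquad 0.99\,n\le|\tau|\le2n\Lambda_z(y).
\end{equation}
Fix a smooth $\psi_3$ that equals $1$ on $[-9r,9r]$ and is supported in $(-10r,10r)$. For $\zeta=(\xi,\tau)$ with $\tau\ne0$, set
\[
S(\zeta)=\sum_ia_i\,\psi_3(\zeta\cdot p_i/\tau)\,e^{i\zeta\cdot p_i}.
\]
For almost every $|y|\le1/2$, Eq.~(\ref{form}) gives
\[
S(\tau y,\tau)=-\int h(y,t)\big(\psi_3'(t)+i\tau\psi_3(t)\big)e^{i\tau t}\,dt .
\]
We substitute $\xi=\tau y$, with Jacobian $|\tau|^{d-1}$, and use Eq.~(\ref{cone}) and Plancherel's theorem in $t$:
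\begin{equation}\label{planch}
\int_\Gamma|S|^2\le\int_{|y|\le1/2}(2n\Lambda_z(y))^{d+1}\int_{|\tau|\ge1}\frac{|S(\tau y,\tau)|^2}{\tau^2}\,d\tau\,dy
\lesssim n^{d+1}\int_Zh^2\Lambda_z^{d+1}.
\end{equation}

Fix a smooth $\vartheta:\R^d\to[0,1]$ that equals $1$ near the origin and is supported in the ball of radius $r$. We claim that for $\zeta\in\Omega'-\Omega$, up to a negligible error,
\begin{equation}\label{local}
X(\zeta)=\int\check\chi(\omega)\,\vartheta(\omega/n)\,S(\zeta+\omega)\,d\omega .
\end{equation}
Comparing the two sides term by term, we must show that $I(p)-\chi(p)$ is negligible uniformly in $p$, where
\[
I(p)=\int\check\chi(\omega)e^{i\omega\cdot p}H_p(\omega/n)\,d\omega,\qquad
H_p(w)=\vartheta(w)\,\psi_3\Big(\frac{(\zeta+nw)\cdot p}{\tau+nw_d}\Big).
\]
For $|w|\le r$, Eq.~(\ref{cone}) shows that the vector $(\zeta+nw)/(\tau+nw_d)$ has length at most $1.2$ and bounded $w$-derivatives of each order.

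If $|p|\le6r$, then $H_p=\vartheta$, and the claim follows from the rapid decay of $\check\chi$. If $|p|>6r$, then $\chi(p)=0$. The derivatives of $H_p$ of order $A$ are $O_A(|p|^A)$, so $|\check H_p(p')|=O_A\big((|p|/|p'|)^A\big)$. Now
\[
I(p)=\int\check H_p(p')\,\chi(p+p'/n)\,dp' .
\]
The integrand is supported on a set of volume $O(n^d)$ on which $|p'|\ge n|p|/6$. Thus $I(p)=O_A(n^{d-A})$, which proves the claim.

By Eq.~(\ref{local}) and Young's inequality, $\int_{\Omega'-\Omega}|X|^2\lesssim1+\int_\Gamma|S|^2$. Combining this with Eqs.~(\ref{dual}), (\ref{rank}) and (\ref{planch}) gives the following inequality.

\begin{lem}\label{leak}
Let $h$ be a bounded function of the form (\ref{form}) with at most $m\le n^{d+2}$ terms. For every integer $1\le q\le n^2$ and every $|z|\le1/100$,
\[
\Big|\int h\,\partial_t\Phi\Big|^2\lesssim1+\frac{m\,n^2}{q\,n^d}\Big(1+\int_Zh^2\Lambda_z^{d+1}\Big).
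\]
\qed
\end{lem}

\subsubsection{Network parameters}

Take $q=\lceil1/\delta\rceil$, which is at most $n^2$ for small $\epsilon$. If $m>n^{d+2}$, then $m\ge qn^d$ already. Otherwise we choose $z$ by Lemma \ref{rigid}, so that the weighted integral is $O(1)$. Lemma \ref{leak} and Eq.~(\ref{corr}) then give
\[
n^2\lesssim1+\frac{m\,n^2}{q\,n^d}.
\]
In both cases $m\gtrsim qn^d\gtrsim\epsilon^{-d}/\delta$.

\begin{thm}\label{lower}
Let $d,l\ge2$. There are $c,\epsilon_0>0$ with the following property. For each $0<\epsilon\le\epsilon_0$ there is a target $f:B\to\R^l$ with $K_f=1$, given by Eq.~(\ref{target}), such that for all $\eta\in[0,1]$, every ReLU network $\M$ with one hidden layer, $\err(f,\M)\le\epsilon$ and $K_\M\le1+\eta$ has at least
\[
\frac{c\,\epsilon^{-d}}{\epsilon+\eta}
\]
units. In particular, $K_\M\le K_f$ requires $c\,\epsilon^{-(d+1)}$ units. \qed
\end{thm}

\subsection{Matching construction with randomly rounded slopes}\label{sec:up}

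Let $f$ be any nonconstant Lipschitz target, normalized so that $K_f=1$ and $f(0)=0$. For $|x|>1$, set $f(x)=f\big(\rho(2-|x|)\,x/|x|\big)$. This extension is $1$-Lipschitz, is bounded by $1$, and vanishes outside $2B$. We first write a smoothed version of $f$ with few ridge directions, and then round the slope in each direction.

\subsubsection{Reducing the number of directions}

Fix a nonnegative radial Schwartz function $\varphi$ of integral $1$ whose Fourier transform $\hat\varphi$ is supported in $B$. Let $n=\lceil C_1/\epsilon\rceil$ with $C_1$ large, and let $G=f*n^d\varphi(n\,\cdot)$. Then $G$ is $1$-Lipschitz and $|G-f|\le\epsilon/4$. Let $dw$ be the uniform probability on the unit sphere. Fourier inversion in polar coordinates gives
\[
G(x)=\int G_w(w\cdot x)\,dw,\qquad G_w(s)=\int f(x')\,k(s-w\cdot x')\,dx',
\]
where $k(s)=c_d\int_{-n}^n|\tau|^{d-1}\hat\varphi(\tau e_1/n)e^{i\tau s}\,d\tau$ for a constant $c_d$.

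Put $V(w)=\int_{-1}^1|G_w''|$. The Fourier transform of $G_w$ is a constant multiple of $|\tau|^{d-1}\hat G(\tau w)$. As in \cite{msx}, the Cauchy--Schwarz inequality and Plancherel's theorem yield
\begin{equation}\label{var}
\int V\,dw\lesssim\Big(\int|\xi|^{d+3}|\hat G(\xi)|^2\,d\xi\Big)^{1/2}\lesssim n^{(d+1)/2}\|Df\|_{L^2}\lesssim n^{(d+1)/2}.
\end{equation}

Since $|k^{(j)}|\lesssim n^{d+j}$ uniformly in $j$, the Taylor polynomial of $k$ of degree $10n$ approximates $k$ in $C^1[-3,3]$ with error exponentially small in $n$. The polynomials of that degree on the sphere form a space of dimension $O(n^{d-1})$. By Carath\'eodory's theorem, some probability measure with $D\lesssim n^{d-1}$ atoms $w_j$ and masses $\lambda_j$ integrates these polynomials and the continuous function $V$ exactly. Consequently $\sum_j\lambda_jG_{w_j}(w_j\cdot x)$ is exponentially close to $G$ in $C^1(B)$.

Divide $[-1,1]$ into intervals of length $n^{-d-4}$. Let $\phi_j$ be the step function that equals, on each interval, the value of $\lambda_jG_{w_j}'$ at its left endpoint. Since $|G_w''|\lesssim n^{d+2}$, the function
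\[
H(x)=G(0)+\sum_{j=1}^D\int_0^{w_j\cdot x}\phi_j
\]
satisfies $|H-G|+\|DH-DG\|\lesssim n^{-2}$ almost everywhere on $B$. By Eq.~(\ref{var}), the total variations of the $\phi_j$ sum to $O(n^{(d+1)/2})$.

\subsubsection{Rounding the slopes}

Let $\Delta>0$, and let $U_1,\dots,U_D$ be independent and uniform on $[0,1]$. Define, coordinatewise,
\[
Q_j=\Delta\lfloor\phi_j/\Delta+U_j\rfloor .
\]
On each interval $[i/n,(i+1)/n)$, let $R_j$ equal the average of $Q_j-\phi_j$ over that interval. The errors $E_j=Q_j-R_j-\phi_j$ are independent for different $j$, and
\[
\mathbb E\,E_j(s)=0,\qquad|E_j(s)|\lesssim\Delta,\qquad\Big|\int_0^sE_j\Big|\lesssim\Delta/n .
\]
Let $g$ be obtained from $H$ by replacing each $\phi_j$ with $Q_j-R_j$. On $B$, it is a network with one unit per direction and one unit per jump of a slope. A jump of size $\alpha$ in a coordinate of $\phi_j$ causes a jump in that coordinate of $Q_j$ with probability at most $\alpha/\Delta$. By Markov's inequality, with probability at least $3/4$ the number of units is
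\begin{equation}\label{count}
O\big(n^{(d+1)/2}/\Delta+nD\big).
\end{equation}

The matrix $Dg-DH=\sum_jE_j(w_j\cdot x)w_j^\top$ is constant on each of the $n^{O(1)}$ cells of a deterministic hyperplane arrangement. We apply Hoeffding's inequality to its entries on each cell, and to $g-H$ on a $1/n$-net of $B$. With probability at least $3/4$,
\[
\|Dg-DH\|\le\gamma:=C\Delta\sqrt{n^{d-1}\log n}\quad\text{a.e.},\qquad|g-H|\le2\gamma/n\quad\text{on }B .
\]
Choose $\Delta$ so that $\gamma=\delta/8$, and fix an outcome in both events. Then $K_g\le1+\delta/4$ and $|g-f|\le\epsilon/2$. The network $\M=g/(1+\epsilon/4)$ has $K_\M\le1+\eta$ and $|\M-f|\le\epsilon$, and Eq.~(\ref{count}) bounds its size.

\begin{thm}\label{upper}
Let $d\ge2$, $l\ge1$, $0<\epsilon\le1/2$ and $0\le\eta\le1$. For every Lipschitz $f:B\to\R^l$ there is a ReLU network $\M$ with one hidden layer of at most
\[
\frac{C\,\epsilon^{-d}\sqrt{\log(1/\epsilon)}}{\epsilon+\eta}
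\]
units such that $K_\M\le(1+\eta)K_f$ and $\sup_B|f-\M|\le\epsilon K_f$. \qed
\end{thm}

\section{Implementation using DNNs}\label{sec:deep}

Bit extraction lets a network with $O(\epsilon^{-d/2})$ parameters store a constant number of bits per cube of side $\epsilon$. Values rounded so coarsely distort slopes by a constant, whereas we can afford only $O(\epsilon)$. We therefore store precise values only on the boundaries of small blocks of cubes. The network fills in each block by solving a convex program.

Normalize and extend $f$ as in Section \ref{sec:up}. Let $n=2^k$ be large, and put $F(x)=nf(x/n-\mathbf1)$, where $\mathbf1=(1,\dots,1)$. We will compute, with constant width and depth $O(n^{d/2})$, a function $\tilde u$ on $[0,2n]^d$ such that
\begin{equation}\label{goal}
\|D\tilde u\|\le1+3/n,\qquad|\tilde u-F|\lesssim1 .
\end{equation}
Then $\M(x)=\tilde u(n(x+\mathbf1))/(n+3)$ is $1$-Lipschitz on $B$ and has error $O(1/n)$.

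\paragraph{An accurate piecewise polynomial.}
Let $\mathcal V$ consist of the continuous maps $[0,2n]^d\to\R^l$ that are polynomials of degree at most $k$ in each variable on each unit cube. Such a map is specified by arbitrary values at the nodes $k^{-1}\Z^d$, and its restriction to a face depends only on the nodes of that face.

The Lagrange polynomials for the nodes $0,1/k,\dots,1$ are bounded on the complex disc of radius $2$ by $(3k)^k2^k/k!\le(6e)^k$. By Cauchy's estimate there is an integer $c_1$ with the following property. On each unit cube, the derivatives of $u\in\mathcal V$ of order at most two are bounded by $n^{c_1}$ times its largest nodal value.

Let $G$ be the convolution of $F$ with the standard Gaussian. It is $1$-Lipschitz, and $|G-F|\le\sqrt d$. It is also entire, with $|G(z)|\le ne^{|\operatorname{Im}z|^2/2}$. We apply Cauchy's estimate on a polydisc of large constant radius. For every $A$, it shows that the Taylor polynomial of $G$ of degree $k$ at a corner of a unit cube has $C^1$ error $O_A(n^{-A})$ on that cube.

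Now interpolate $G$ at the nodes, with values rounded to multiples of $n^{-c_1-2}$. Interpolation reproduces the Taylor polynomial, so for large $n$ the result $u^*\in\mathcal V$ satisfies
\[
\|Du^*\|\le1+1/n,\qquad|u^*-G|\le1 .
\]

\paragraph{Records.}
Divide $[0,2n]^d$ into blocks of side $b$, where $b$ is the power of two in $[k^d,2k^d)$. The record of a block has two parts.

The first part lists the values of $u^*$ at the boundary nodes. It takes $O((bk)^{d-1}k)=O(b^d)$ bits. The second part lists the vectors $g_j=\lfloor G(j)\rfloor$ at the integer points $j$ of the block. Neighboring vectors differ by at most $1$ in each coordinate, so one value and the successive differences take $O(b^d)$ bits. We pad all records to a common length $R\asymp b^d$. Their total length is $O(n^d)$.

\paragraph{Decoding.}
Given a record, let $u_v$ be the piecewise polynomial on the block with the recorded boundary values and with interior nodal values $v$. The function
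\[
J(v)=\max\Big\{\sup_x\|Du_v(x)\|-1,\ \max_j\|u_v(j)-g_j\|_\infty-2\Big\}
\]
is convex. It is at most $1/n$ at the nodal values of $u^*$, which lie in $[-n-1,n+1]$. We use two published results.
\begin{itemize}
\item For a fixed number of real variables, the feasibility of polynomial inequalities with rational coefficients is decidable in time polynomial in their number, degree and bit length \cite{renegar}.
\item A convex function given by an approximate evaluation oracle can be weakly minimized over a rational box by a deterministic algorithm \cite[Theorem 4.3.13]{gls}. For a tolerance $\alpha$, it returns a rational point within $\alpha$ of the box, whose value exceeds by at most $\alpha$ the value at any point $\alpha$-deep in the box. It runs in oracle-polynomial time in the dimension, the bit length of the box and $\log(1/\alpha)$.
\end{itemize}
On each unit cube, the first result decides whether $|Du_v(x)e|^2>s^2$ for some $x$ and some unit vector $e$. This involves $2d$ variables, so bisection in $s$ evaluates $J$ in polynomial time. We apply the second result with coordinates in $[-2n,2n]$ and $\alpha=1/n$. From the record alone, in time $k^{O(1)}$, it finds a $v$ with $J(v)\le2/n$.

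Adjacent blocks share their boundary values, so the decoded pieces form a single $u\in\mathcal V$. It satisfies $\|Du\|\le1+2/n$ and $|u-F|\lesssim1$, and its second derivatives on each unit cube are $O(n^{c_1+1})$.

Take the standard (Kuhn) triangulation of the grid of mesh $n^{-c_1-3}$. Let $\tilde u$ be the piecewise affine interpolant of the values of $u$, rounded down to multiples of $n^{-c_1-5}$. On a simplex, each partial derivative of $\tilde u$ is a difference quotient along an edge parallel to that axis. Hence $\|D\tilde u-Du\|\lesssim n^{-2}$, and Eq.~(\ref{goal}) holds.

\paragraph{The network.}
We describe a program with a constant number of real registers. Its steps are affine maps, $\rho$, minima and maxima. A program with $L$ steps is a ReLU network of constant width and depth $O(L)$.

\emph{Digits.} Suppose that $0\le s<2^{i+1}$ has fractional part at most $1/2$. Its digit of weight $2^i$ is $\min\{1,\rho(2(s-2^i)+1)\}$. Subtracting that digit's contribution and repeating reads all digits of $\lfloor s\rfloor$, in $O(1)$ steps each. For arbitrary $s$, the outputs still lie in $[0,1]$.

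\emph{Algorithms.} An algorithm with running time $k^{O(1)}$ has a Boolean circuit of size $k^{O(1)}$ \cite{pf}. We keep the wire values as the digits of one integer and read them once per gate. This simulates the algorithm in $k^{O(1)}$ steps.

\emph{Lookup.} Group the records into pages of $\lceil n^{d/2}/R\rceil$ records. There are $O(n^{d/2})$ pages, each an integer $P_i$ of $O(n^{d/2})$ bits. Given a page number $i_0$, the sum $\sum_iP_i\,\rho(1-|i-i_0|)$ returns that page. We read its digits and keep those in the desired slot $j_0$, by taking the minimum of each digit of slot $j$ with $\rho(1-|j-j_0|)$. This takes $O(n^{d/2})$ steps.

Rescale the fine grid to $\Z^d$, and consider one output coordinate. After an affine change, its value at a vertex $j$ is a nonnegative integer $Y(j)$ of $O(k)$ bits. The three routines compute $Y(j)$ from $j$ in $O(n^{d/2})+k^{O(1)}=O(n^{d/2})$ steps.

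\emph{Interpolation.} The interpolant is $\sum_jY(j)\phi(x-j)$, where
\[
\phi(x)=\rho\big(1-\max_i\rho(x_i)-\max_i\rho(-x_i)\big).
\]
We treat separately each residue class $e\in\{0,1,2,3\}^d$ of $j$ modulo $4$. Let $\sigma(s)=\rho\big(\dist(s+\frac12,4\Z)-\frac12\big)$. On the required range, $\sigma$ is computed with $O(k)$ reflections $s\mapsto|s-2^i|$. It equals $\rho$ on $[-1,1]$, and $\sigma(s)+\sigma(-s)\ge1$ on $[1,3]$. Therefore
\[
\phi_e(x):=\sum_{j\equiv e}\phi(x-j)=\rho\big(1-\max_i\sigma(x_i-e_i)-\max_i\sigma(e_i-x_i)\big).
\]
Where $\phi_e(x)>0$, exactly one $j$ contributes. The number $(x_i-e_i+1)/4$ then has integer part $(j_i-e_i)/4$ and fractional part below $1/2$. The program thus finds $j$ and the digits $Y_\nu$ of $Y(j)$, and
\[
\sum_\nu2^\nu\min\{Y_\nu,\phi_e(x)\}=Y(j)\,\phi_e(x).
\]
Where $\phi_e(x)=0$, the computed digits lie in $[0,1]$ and the left side vanishes. Summing over the $4^d$ classes computes $\tilde u$ exactly. Taking $n\asymp1/\epsilon$ gives the result.

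\begin{thm}\label{deep}
Let $d,l\ge1$ and $0<\epsilon\le1/2$. For every Lipschitz $f:B\to\R^l$ there is a ReLU network $\M$ of width at most $C$, with $\#W\le C\epsilon^{-d/2}$, such that $K_\M\le K_f$ and $\sup_B|f-\M|\le\epsilon K_f$. \qed
\end{thm}

This order is optimal even without the constraint, by a known argument \cite{yarotsky,siegel} that we recall for our loss. Take $M\asymp s^{-d}$ disjoint balls of radius $s$ in $B$ with centers $x_i$, and consider the targets $\sum_i\pm\rho(s-|x-x_i|)$. If the mean error is at most a small multiple of $s$, some translate of the network has the correct sign at nine tenths of the $x_i$. The networks therefore realize at least $2^{M/2}$ sign patterns on these points. There are at most $2^{W}$ architectures with at most $W$ parameters, each of VC dimension $O(W^2)$ \cite{gj}. Sauer's lemma then forces $W^2\gtrsim M$.

\section{Parameter efficiency and benign overfitting}\label{sec:imp}

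Suppose that $N$ training points $x_i\in B$, labeled by $f$, form a $\gamma_s$-covering of $B$. Comparing volumes gives $N\ge\gamma_s^{-d}$. By Kirszbraun's theorem, the data extend to a map $\tilde f$ with the Lipschitz constant of the data, which is at most $K_f$. We can apply Theorem \ref{upper} or \ref{deep} to $\tilde f$ with $\epsilon=\gamma_s$ and $\eta=0$. The resulting network depends only on the data and satisfies
\begin{equation}\label{fit}
K_\M\le K_f,\qquad\max_i|f(x_i)-\M(x_i)|\le K_f\gamma_s .
\end{equation}
Conversely, the triangle inequality behind Eq.~(\ref{hw}) shows that every network satisfying Eq.~(\ref{fit}) has uniform error at most $3K_f\gamma_s$. Theorem \ref{lower} therefore applies with $\epsilon=3\gamma_s$.

\begin{cor}\label{data}
Let $d,l\ge2$ and let $\gamma_s$ be sufficiently small.\\
(i) For every target, a network of constant width with $\#W\lesssim\gamma_s^{-d/2}\le\sqrt N$ satisfies Eq.~(\ref{fit}). So does a network with one hidden layer and $\#W\lesssim\gamma_s^{-(d+1)}\sqrt{\log(1/\gamma_s)}$.\\
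(ii) For some target, every network with one hidden layer that satisfies Eq.~(\ref{fit}) has $\#W\gtrsim\gamma_s^{-(d+1)}$. \qed
\end{cor}

When $N\asymp\gamma_s^{-d}$, part (ii) requires order $N^{1+1/d}$ parameters. It applies in particular to exact interpolation with $K_\M\le K_f$. Polynomial over-parameterization is thus necessary for shallow networks on this route to benign overfitting, even with noiseless labels. Deep networks meet Eq.~(\ref{fit}) with far fewer parameters than training points.

The same results identify the best exponent in Eq.~(\ref{hw}). Suppose that networks with $K_\M\le K_f$ have generalization error $O(K_f\#W^{-\beta})$ for every target. Then $\beta\le2/d$, and with one hidden layer $\beta\le1/(d+1)$. Under Eq.~(\ref{fit}), the right side of Eq.~(\ref{hw}) is at most $3K_f\gamma_s$. Part (i) therefore attains the first exponent exactly, and the second up to a logarithmic factor.

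\section{Discussion}\label{sec:disc}

\subsection{The role of the dimensions}

For $d=1$, piecewise linear interpolation preserves $K_f$ with $O(1/\epsilon)$ units, so Theorem \ref{lower} needs $d\ge2$. The assumption $l\ge2$ enters through Eq.~(\ref{det}), which turns a one-sided constraint into an $L^2$ bound of order $\delta$ on the curl. A scalar network has no curl. Theorems \ref{upper} and \ref{deep} cover $l=1$, but we do not determine the shallow exponent in that case. We also do not know whether the factor $\sqrt{\log(1/\epsilon)}$ is necessary when $\eta=0$.

\subsection{Depth and precision}

The networks of Theorem \ref{deep} have weights with $O(\#W)$ bits, as is usual for bit extraction. Their Lipschitz constant is not certified by a product of layer norms, and we make no claim that gradient training finds them. It remains open whether some fixed number of hidden layers already makes the constraint $K_\M\le K_f$ cost only a constant factor.

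\begin{thebibliography}{99}\small
\bibitem{hwang} W.-L. Hwang, ``Generalization bounds for regression and classification on adaptive covering input domains,'' arXiv:2407.19715, 2024.
\bibitem{petrushev} P. Petrushev, ``Approximation by ridge functions and neural networks,'' \emph{SIAM J. Math. Anal.}, vol. 30, 1998.
\bibitem{yangzhou} Y. Yang and D.-X. Zhou, ``Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression,'' arXiv:2304.01561, 2023.
\bibitem{msx} T. Mao, J. W. Siegel, and J. Xu, ``Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform,'' arXiv:2408.10996, 2024.
\bibitem{zonoid} J. W. Siegel, ``Optimal approximation of zonoids and uniform approximation by shallow neural networks,'' arXiv:2307.15285, 2023.
\bibitem{bs} S. Bubeck and M. Sellke, ``A universal law of robustness via isoperimetry,'' arXiv:2105.12806, 2021.
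\bibitem{shmalo} Y. Shmalo, ``A law of robustness for two-layer neural networks with arbitrary weights,'' arXiv:2607.07778, 2026.
\bibitem{yarotsky} D. Yarotsky, ``Optimal approximation of continuous functions by very deep ReLU networks,'' \emph{COLT}, 2018.
\bibitem{siegel} J. W. Siegel, ``Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces,'' \emph{JMLR}, vol. 24, 2023.
\bibitem{hk} R. Hong and A. Kratsios, ``Bridging the gap between approximation and learning via optimal approximation by ReLU MLPs of maximal regularity,'' arXiv:2409.12335, 2024.
\bibitem{pz} P. Petersen and J. Zech, ``Mathematical theory of deep learning,'' arXiv:2407.18384, 2024.
\bibitem{goujon} A. Goujon, ``Universality of certifiably 1-Lipschitz ReLU networks,'' arXiv:2611.37762, 2026.
\bibitem{murari} D. Murari, T. Furuya, and C.-B. Sch\"onlieb, ``Universal approximation by 1-Lipschitz networks: the vector-valued case,'' arXiv:2612.03560, 2026.
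\bibitem{shi} J. Shi, Z. Chen, J. Huang, and H. Wang, ``Optimal deep nonparametric regression with uniformly bounded Lipschitz constants,'' arXiv:2611.23979, 2026.
\bibitem{yyx} Y. Yang, H. Yang, and Y. Xiang, ``Nearly optimal VC-dimension and pseudo-dimension bounds for deep neural network derivatives,'' \emph{NeurIPS}, 2023.
\bibitem{es} R. Eldan and O. Shamir, ``The power of depth for feedforward neural networks,'' \emph{COLT}, 2016.
\bibitem{ongie} G. Ongie, R. Willett, D. Soudry, and N. Srebro, ``A function space view of bounded norm infinite width ReLU nets: the multivariate case,'' \emph{ICLR}, 2020.
\bibitem{aa} G. Alberti and L. Ambrosio, ``A geometrical approach to monotone functions in $\R^n$,'' \emph{Math. Z.}, vol. 230, 1999.
\bibitem{bmm} P. Bartlett, V. Maiorov, and R. Meir, ``Almost linear VC-dimension bounds for piecewise polynomial networks,'' \emph{Neural Computation}, vol. 10, 1998.
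\bibitem{vardi} G. Vardi, D. Reichman, T. Pitassi, and O. Shamir, ``Size and depth separation in approximating benign functions with neural networks,'' \emph{COLT}, 2021.
\bibitem{renegar} J. Renegar, ``On the computational complexity and geometry of the first-order theory of the reals, Part I,'' \emph{J. Symbolic Comput.}, vol. 13, 1992.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{pf} N. Pippenger and M. Fischer, ``Relations among complexity measures,'' \emph{J. ACM}, vol. 26, 1979.
\bibitem{gj} P. Goldberg and M. Jerrum, ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Machine Learning}, vol. 18, 1995.
\end{thebibliography}

\end{document}
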